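\documentclass[journal,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\Min}{minimize}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\mF}{\mathbf{F}}
\newcommand{\mP}{\mathbf{\Phi}}

\begin{document}
\title{Fast Sparse Recovery from Saturated Fourier Measurements by Linear Loss and Dithering, with Nearly Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

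\begin{abstract}
Guarantees for recovery from saturation usually rely on Gaussian-like sensing vectors. We treat Fourier and Walsh--Hadamard measurements, under which a $K$-sparse signal of unit norm can have peaks of order $\sqrt K$. Each measurement is taken once, shifted by a known non-adaptive offset, and clipped to $[-\lambda,\lambda]$ with $\lambda\le\sqrt K/2$. The limit $\lambda=0$ is one-bit sensing. For a target error $r<1/4$, let $\varepsilon=r+\lambda/\sqrt K$. When the dimension $N$ is a power of two, we prove that recovering all $K$-sparse signals in the unit ball takes $\min\{K/\varepsilon^3,K^2/\varepsilon\}$ noise-free measurements, up to logarithmic factors and provided that so many rows are available. A guarantee for each signal separately takes $K/\varepsilon$. Thus nearly linearly many one-bit measurements give any constant accuracy, while exact recovery of all signals with a constant range takes $K^{5/2}$. The lower bounds hold for every choice of distinct rows, offsets, and decoder. The upper bounds are attained by a weighted linear loss with an $\ell_0$ constraint, whose analytical update halves the error bound at the cost of two fast transforms.
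\end{abstract}

\section{Introduction}
A detector or an analog-to-digital converter reports its input faithfully only inside a bounded range. Let $\bar\vx\in\mathbb{R}^N$ be the true signal, $\phi_i^\top$ the $i$th row of a sensing matrix $\mP\in\mathbb{R}^{M\times N}$, and $n_i$ a noise term with $|n_i|\le\nu$. We allow a known offset, or dither, $\tau_i$ to be subtracted in front of a detector with range $[-\lambda,\lambda]$. After rescaling, the observation is
\begin{equation}\label{model}
y_i=q(\phi_i^\top\bar\vx+n_i-\tau_i),\qquad
q(t)=\begin{cases}t/\lambda,&|t|<\lambda,\\ \sign(t),&|t|\ge\lambda.\end{cases}
\end{equation}
There are two kinds of observations:
\begin{enumerate}
\item Unsaturated ones, with $|y_i|<1$, give the value of $\phi_i^\top\bar\vx+n_i$.
\item Saturated ones, with $|y_i|=1$, give only a sign.
\end{enumerate}
The case $\lambda=0$ is one-bit compressive sensing (CS). We also let up to $\beta M$ observations be replaced by arbitrary values in $[-1,1]$, which covers sign flips. The noise and these corruptions may be adversarial. The signal belongs to
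\[
\Sigma_K=\{\vx\in\mathbb{R}^N:\ \|\vx\|_0\le K,\ \|\vx\|_2\le1\}.
\]

The classical decoders either reject the saturated observations or impose consistency with them~\cite{laska,foucart}. Huang et al.~\cite{huang} relax consistency to a hinge loss. He, Huang, Liu, and Yan~\cite{he} use the linear loss of~\cite{plan} instead, which gives analytical updates even with nonconvex penalties. Their analysis assumes Gaussian rows, and that case is well understood. For a constant range, $\mathcal{O}(K\log(eN/K))$ measurements determine every sparse signal exactly~\cite{foucart,abdalla}. In the one-bit case, $K/r$ measurements give error $r$, up to logarithmic factors~\cite{jacques,matsumoto,chenyuan}.

Fast recovery at a large scale also needs a matrix with a fast transform, and time samples of a multitone signal are rows of a Fourier matrix. These matrices behave differently. A $K$-sparse unit vector can produce a comb of height about $\sqrt K$ on a fraction $1/K$ of the rows, and zero elsewhere~\cite{donoho}. Without offsets, saturation erases the amplitude of the comb, however large $M$ is.

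Dithering is the usual way to retain amplitudes~\cite{knudson}. One-bit guarantees with dithering are known for rows whose marginals have comparable $L_1$ and $L_2$ norms~\cite{dm1}, a property that combs violate, and for random circulant matrices~\cite{dm2}. Xu and Jacques~\cite{xu} treat every matrix with the restricted isometry property (RIP), but their quantizer has an unlimited range. It acts as a one-bit quantizer when its step exceeds the largest measurement; see also~\cite{feuillen}. For Fourier rows the step is then of order $\sqrt K$, and the resulting bound asks for about $K^2/r^2$ measurements. We know of no earlier guarantee for distinct Fourier rows that covers all of $\Sigma_K$ under one-bit sensing with $M$ nearly linear in $K$.

We determine the number of measurements up to logarithmic factors. The target error $r$ and the range $\lambda$ enter only through
\begin{equation}\label{eps}
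\varepsilon=r+\lambda/\sqrt K.
\end{equation}
Suppose that the rows are distinct, the offsets are non-adaptive, there is no noise or corruption, and $N$ is a power of two that is large enough to supply the rows. Then recovering all of $\Sigma_K$ takes
\begin{equation}\label{law}
M\approx\min\{K/\varepsilon^3,\ K^2/\varepsilon\},
\end{equation}
whereas a guarantee for each fixed signal takes $M\approx K/\varepsilon$. The precise statement is Corollary~\ref{cor:law}, and Table~\ref{tab} gives two special cases. For sub-Gaussian rows, a cubic dependence on the accuracy arises with signals that are only approximately sparse~\cite{abdalla,cmy}. Here it is forced by exactly sparse signals.

\begin{table}[htbp]
\renewcommand{\arraystretch}{1.3}
\caption{Number of measurements, up to logarithmic factors. The last two columns follow from Corollary~\ref{cor:law}.}
\label{tab}
\centering
\begin{tabular}{l|c|c|c}
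\toprule
Task & Gaussian, all signals & Fourier, each signal & Fourier, all signals\\
\midrule
Error $r$ with $\lambda=0$ & $K/r$ & $K/r$ & $\min\{K/r^3,K^2/r\}$\\
Exact recovery with $\lambda=1/2$ & $K$ & $K^{3/2}$ & $K^{5/2}$\\
\bottomrule
\end{tabular}
\end{table}

For the upper bounds, we spread the offsets evenly over the dyadic amplitude scales and weight the linear loss by the reciprocal of their density. This works for every RIP matrix with bounded entries. With constant weights and $\lambda=0$, the resulting iteration is a form of binary iterative hard thresholding~\cite{jacques}. Deducing its convergence from a uniform deviation bound follows~\cite{friedlander,matsumoto,chenyuan}. Our proof of that bound uses Maurey's empirical method, as in~\cite{rv}, and adapts the decomposition by magnitude from the RIP proofs in~\cite{bourgain,haviv}.

Throughout, $2\le K\le N$, $M\le N$, $0\le\lambda\le\sqrt K/2$, $0\le r<1/4$, and $\varepsilon>0$. Hence $\varepsilon<1$. We write $\ell=\log(2N)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

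\section{Sparse Signal Recovery from Saturated Fourier Measurements}

We need one assumption on the matrix and one on the offsets.

\begin{assumption}\label{a:rip}
The entries of $\mP$ are at most $\sqrt2$ in magnitude, and every $3K$-sparse $\vu$ satisfies
\[
\Big|\tfrac1M\|\mP\vu\|_2^2-\|\vu\|_2^2\Big|\le\tfrac18\|\vu\|_2^2.
\]
\end{assumption}

\begin{assumption}\label{a:off}
Given $\mP$, the offsets are independent with density $1/w$ on $[-4\sqrt K,4\sqrt K]$, where
\[
w(t)=\Lambda(1+|t|),\qquad \Lambda=2\log(1+4\sqrt K).
\]
\end{assumption}

Let $\vz\in\Sigma_K$ be an estimate whose error is at most $\rho$. Let $d_i$ be the residual $y_i-q(\phi_i^\top\vz-\tau_i)$ truncated to $[-\theta,\theta]$, where
\begin{equation}\label{theta}
\theta=\min\{2,\ 3\rho\sqrt K/\lambda\},
\end{equation}
and $\theta=2$ if $\lambda=0$. The next estimate solves
\begin{equation}\label{step}
\begin{aligned}
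\Min_{\vx\in\mathbb{R}^N}\quad&-\frac1{2M}\sum_{i=1}^M w(\tau_i)\,d_i\,\phi_i^\top\vx+\frac12\|\vx-\vz\|_2^2\\
\mathrm{s.t.}\quad&\|\vx\|_0\le K,\quad\|\vx\|_2\le1.
\end{aligned}
\end{equation}
This has the form of the nonconvex subproblem in~\cite{he}, with the $\ell_0$ penalty written as a constraint. The weights remove the bias caused by saturation, and the truncation limits the influence of corrupted observations.

We treat two cases together, using a signal set $\mathcal X$ and a factor $\Gamma$:
\begin{itemize}
\item \textbf{Uniform case:} $\mathcal X=\Sigma_K$ and $\Gamma=\min\{\varepsilon^{-2},K\}$.
\item \textbf{Fixed-signal case:} $\mathcal X$ consists of one element of $\Sigma_K$, chosen before the offsets, and $\Gamma=1$.
\end{itemize}
In both cases we require, for a sufficiently large absolute constant $C_0$,
\begin{equation}\label{Mcond}
M\ge C_0\,\ell^4\,\Gamma K/\varepsilon.
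\end{equation}
Since $M\le N$, this implies $\varepsilon\ge1/N$ and $3K\le N$. We fix $\xi=10^{-6}$ and make no attempt to optimize constants.

The first lemma is Maurey's argument. It serves both the upper and the lower bounds.

\begin{lemma}\label{l:maurey}
Let $\mathbf B$ have $N$ columns, at most $N$ rows, and entries bounded by $\sqrt2$. If $\|\vv\|_1\le A$ and $s\ge1$ is an integer, then some average $\vg$ of $s$ vectors from $\{0,\pm A\mathbf e_1,\dots,\pm A\mathbf e_N\}$ satisfies
\[
\|\mathbf B(\vg-\vv)\|_\infty\le2A\sqrt{\log(8N)/s},\qquad \|\vg\|_2^2\le2\big(\|\vv\|_2^2+A^2/s\big).
\]
\end{lemma}
\begin{proof}
Assume $A>0$. Average $s$ independent vectors, each equal to $A\sign(v_j)\mathbf e_j$ with probability $|v_j|/A$ and to zero otherwise. By Hoeffding's inequality and a union bound, the first estimate fails with probability at most $1/4$. Since $\E\|\vg\|_2^2\le\|\vv\|_2^2+A^2/s$, the second fails with probability at most $1/2$.
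\end{proof}

Let $\mathcal N(\delta)$ be the covering number of $\mP\Sigma_{2K}$ by $\ell_\infty$ balls of radius $\delta$. For $\xi/N\le\delta\le4\sqrt K$,
\begin{equation}\label{cover}
\log\mathcal N(\delta)\le C\min\{K\ell^2/\delta^2,\ K\ell\}.
\end{equation}
The first bound follows from Lemma~\ref{l:maurey} with $A=\sqrt{2K}$ and $s=\lceil8K\log(8N)/\delta^2\rceil$, because there are at most $(2N+1)^s$ averages. For the second, take a Euclidean net of radius $\delta/(2\sqrt K)$ on each support. This uses at most $\binom N{2K}(1+4\sqrt K/\delta)^{2K}$ points.

The next lemma says that the weighted residuals act like unsaturated ones.

\begin{lemma}\label{l:key}
Let Assumptions~\ref{a:rip} and~\ref{a:off} and condition~\eqref{Mcond} hold. With probability at least $1-e^{-\ell^2}$,
\begin{equation}\label{key}
\bigg|\frac1M\sum_{i=1}^M\Big(\tfrac12w(\tau_i)d_i^0-\phi_i^\top(\bar\vx-\vz)-n_i\Big)\phi_i^\top\vu\bigg|\le\frac\rho{32},
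\end{equation}
where $d_i^0=q(\phi_i^\top\bar\vx+n_i-\tau_i)-q(\phi_i^\top\vz-\tau_i)$. This holds simultaneously for all $\rho\in\{1,\frac12,\frac14,\dots\}$ with $\rho\ge r$, all $\bar\vx\in\mathcal X$ and $\vz\in\Sigma_K$ with $\|\bar\vx-\vz\|_2\le\rho$, all $\vu\in\Sigma_{2K}$, and all $\mathbf n$ with $\|\mathbf n\|_\infty\le\xi\rho$.
\end{lemma}

\begin{proof}
For a tuple $(\rho,\bar\vx,\vz,\vu,\mathbf n)$ as in the statement, put
\[
\vf=\mP\bar\vx,\qquad \vg=\mP(\bar\vx-\vz)/\rho,\qquad \vp=\mP\vu,\qquad a_i=g_i+n_i/\rho.
\]
The vectors $\vf,\vg,\vp$ lie in $\mP\Sigma_{2K}$. Their entries are at most $2\sqrt K$ in magnitude, and their squared norms are at most $9M/8$.

\emph{Step 1: the summands.} Define
\[
\Psi_{\rho,a}(t)=\frac{q(t)-q(t-\rho a)}{2\rho},\qquad\text{and, if }\lambda>0,\qquad \Psi_{0,a}(t)=\frac a{2\lambda}\mathbf 1_{\{|t|<\lambda\}}.
\]
Each of these functions is a trapezoid or a box of constant sign. It is nondecreasing in $a$, has integral $a$, and vanishes for $|t|>\lambda+\rho|a|$. Its height is at most $\min\{1/\rho,|a|/(2\lambda)\}$, where a term with zero denominator is omitted. Its total variation is twice its height. For $\lambda>0$ we also have
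\begin{equation}\label{avg}
\Psi_{\rho,a}(t)=\int_0^1\Psi_{0,a}(t-\sigma\rho a)\,d\sigma.
\end{equation}
Let $X_i(\tau)=w(\tau)\Psi_{\rho,a_i}(f_i+n_i-\tau)\,p_i$. This function vanishes for $|\tau|>\sqrt{2K}+1+\lambda$, and that number is below $4\sqrt K$. Its integral against the offset density is therefore $a_ip_i$. Inequality~\eqref{key} is equivalent to
\begin{equation}\label{goal}
\Big|\sum_i\big(X_i(\tau_i)-a_ip_i\big)\Big|\le M/32.
\end{equation}

\emph{Step 2: sorting the rows by magnitude.} Call $S$ a level if it is a power of two with $1\le S<4\sqrt K$. There are $J\le C\ell$ levels. For each level, choose points of fixed minimal covers such that
\[
\|\vf-\vf^S\|_\infty\le\xi\varepsilon S,\qquad\|\vg-\vg^S\|_\infty\le\xi S,\qquad\|\vp-\vp^S\|_\infty\le\xi S.
\]
In the fixed-signal case, take $\vf^S=\vf$ instead. For $S\ge2$, let $I_S$ contain the rows $i$ for which $S$ is the largest level with $\max\{|f_i^S|,|g_i^S|,|p_i^S|\}\ge S$. Let $I_1$ contain the remaining rows.

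Write $\mu_i=\max\{|f_i|,|g_i|,|p_i|\}$. On $I_S$ we have $\mu_i\le3S$, because either the test fails at level $2S$ or $2S\ge4\sqrt K$. If $S\ge2$, we also have $\mu_i\ge S/2$. Hence
\begin{equation}\label{mass}
\sum_SS^2|I_S|\le M+4\sum_i\mu_i^2\le15M.
\end{equation}

At level $S$, put $\rho'=\rho$ if $\rho S>\xi\lambda$, and $\rho'=0$ otherwise. Since $\varepsilon\le\rho+\lambda/\sqrt K$,
\begin{equation}\label{scale}
\varepsilon S\le4(\rho S+\lambda)\le8(\rho'S+\lambda).
\end{equation}
If $\rho'\ne0$, then $\lambda/\sqrt K<4\rho/\xi$, so $\rho\ge\xi\varepsilon/5\ge\xi/(5N)$. Thus $\rho'$ takes at most $C\ell$ values.

A \emph{configuration at level $S$} consists of $\rho'$ and the chosen cover points at all levels $S'\ge S$. It determines $I_S$. We consider only configurations that arise from some tuple, and their collection does not depend on the offsets. Summing~\eqref{cover} over $S'\ge S$ shows that the logarithm of their number is at most
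\begin{equation}\label{entropy}
C\,\Gamma K\ell^2/S^2.
\end{equation}
Indeed, $\rho'$, $\vg$, and $\vp$ contribute at most $CK\ell^2/S^2$. In the uniform case, $\vf$ contributes at most $CK\ell^2/(\varepsilon S)^2$, and also at most $CJK\ell\le CK^2\ell^2/S^2$. In the fixed-signal case it contributes nothing.

\emph{Step 3: upper and lower envelopes.} Fix a configuration at level $S$ and a row $i\in I_S$. Put $\Delta=10\xi(\rho'S+\lambda)$. Let $X_i^+(\tau)$ and $X_i^-(\tau)$ be the supremum and infimum of $w(\tau)\Psi_{\rho',a}(m-\tau)\,p$ over the box
\[
|a-g_i^S|\le2\xi S,\qquad|p-p_i^S|\le\xi S,\qquad|m-f_i^S|\le\Delta.
\]
In this box, $|a|,|p|\le4S$ and $|m|\le4S+\lambda$. Every tuple with this configuration satisfies
\begin{equation}\label{sandwich}
X_i^-(\tau)\le X_i(\tau)\le X_i^+(\tau)\qquad\text{for all }\tau.
\end{equation}
To check this, note that $a_i$ and $p_i$ meet the constraints of the box, and that~\eqref{scale} gives $|f_i+n_i-f_i^S|\le5\xi(\rho S+\lambda)$. This proves~\eqref{sandwich} when $\rho'=\rho$. When $\rho'=0$, the last bound is at most $6\xi\lambda$, and the additional shift in~\eqref{avg} is at most $4\rho S\le4\xi\lambda$. Their sum is at most $\Delta$, so~\eqref{sandwich} holds again.

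Throughout the box, the height of $\Psi_{\rho',a}$ is at most
\[
\min\{1/\rho',\,2S/\lambda\}\le H:=3S/(\rho'S+\lambda).
\]
If a function has total variation $V$, then its oscillation over $[t-\Delta,t+\Delta]$ has integral at most $2\Delta V$. Apply this at the two extreme values of $a$ and use monotonicity in $a$. It follows that the oscillation of $\Psi_{\rho',a}(m-\tau)$ over the box has integral in $\tau$ at most
\[
4\xi S+8\Delta H=244\,\xi S.
\]
Consequently, the supremum of $|\Psi_{\rho',a}(m-\tau)|$ over the box has integral at most $8S$. The factor $w$ cancels the offset density, so
\begin{equation}\label{gap}
\E\big[X_i^+(\tau_i)-X_i^-(\tau_i)\big]\le4S\cdot244\xi S+2\xi S\cdot8S\le1000\,\xi S^2,
\qquad \E|X_i^\pm(\tau_i)|\le32S^2.
\end{equation}
Both envelopes vanish for $|\tau|>8S+2\lambda$. Using~\eqref{scale}, we get
\begin{equation}\label{height}
|X_i^\pm|\le\Lambda(1+8S+2\lambda)\cdot H\cdot4S\le B_S:=C\ell S^2/\varepsilon.
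\end{equation}

\emph{Step 4: the union bound.} For a fixed configuration, put $t_S=\xi(S^2|I_S|+M/J)$. By~\eqref{gap} and~\eqref{height}, each of the two sums $\sum_{i\in I_S}X_i^\pm(\tau_i)$ has independent terms bounded by $B_S$ and variance at most $32B_St_S/\xi$. By Bernstein's inequality, the probability that either sum deviates from its mean by more than $t_S$ is at most
\[
4\exp(-c\,t_S/B_S)\le4\exp\Big(-\frac{c\,\varepsilon M}{\ell^2S^2}\Big)\le4\exp\Big(-\frac{c\,C_0\Gamma K\ell^2}{S^2}\Big).
\]
This exponent has the same form as~\eqref{entropy}, and $\Gamma K/S^2\ge1/16$. For large $C_0$, with probability at least $1-e^{-\ell^2}$, no such deviation occurs for any level or configuration.

On that event, take any tuple. Integrating~\eqref{sandwich} gives $\E X_i^-(\tau_i)\le a_ip_i\le\E X_i^+(\tau_i)$. By~\eqref{mass}, \eqref{sandwich}, and~\eqref{gap}, the left side of~\eqref{goal} is at most
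\[
\sum_S\big(1000\,\xi S^2|I_S|+t_S\big)\le15016\,\xi M\le M/32.\qedhere
\]
\end{proof}

Lemma~\ref{l:key} yields the error bound for~\eqref{step}.

\begin{theorem}\label{t:upper}
Let Assumptions~\ref{a:rip} and~\ref{a:off} and condition~\eqref{Mcond} hold, and let
\[
\beta\le\frac{c\,\varepsilon}{K\log(2K)},\qquad \rho_*=\max\{r,\nu/\xi\}.
\]
With probability at least $1-e^{-\ell^2}$, the following holds for all $\bar\vx\in\mathcal X$ and all admissible noise and corruptions. If $\rho\in\{1,\frac12,\frac14,\dots\}$, $\rho\ge\rho_*$, and $\vz\in\Sigma_K$ satisfies $\|\vz-\bar\vx\|_2\le\rho$, then every solution $\hat\vx$ of~\eqref{step} satisfies
\[
\|\hat\vx-\bar\vx\|_2\le\rho/2.
\]
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{l:key}. Put $\vv=\frac1{2M}\sum_iw(\tau_i)d_i\phi_i$, and define $\vv^0$ in the same way from the $d_i^0$. Then $\hat\vx$ is a nearest point of $\Sigma_K$ to $\vz+\vv$. Assume $\hat\vx\ne\bar\vx$, and let $\vu=(\hat\vx-\bar\vx)/\|\hat\vx-\bar\vx\|_2\in\Sigma_{2K}$. Expanding $\|\hat\vx-\vz-\vv\|_2^2\le\|\bar\vx-\vz-\vv\|_2^2$ gives
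\begin{equation}\label{proj}
\|\hat\vx-\bar\vx\|_2\le2\langle\vv^0-(\bar\vx-\vz),\vu\rangle+2\langle\vv-\vv^0,\vu\rangle.
\end{equation}

The vectors $\bar\vx-\vz$ and $\vu$ have a joint support of size at most $3K$. Assumption~\ref{a:rip} gives
\[
\Big|\tfrac1M\langle\mP(\bar\vx-\vz),\mP\vu\rangle-\langle\bar\vx-\vz,\vu\rangle\Big|\le\frac\rho8,
\qquad \tfrac1M|\langle\mathbf n,\mP\vu\rangle|\le2\xi\rho\le\frac\rho{32}.
\]
Together with~\eqref{key}, these bound the first inner product in~\eqref{proj} by $3\rho/16$.

Next, $|\phi_i^\top(\bar\vx-\vz)+n_i|\le3\rho\sqrt K$, so $|d_i^0|\le\theta$ for every $i$. Thus $d_i=d_i^0$ on the uncorrupted rows, and $|d_i-d_i^0|\le2\theta$ on the others. We have $w(\tau_i)\le5\Lambda\sqrt K$, $|\phi_i^\top\vu|\le2\sqrt K$, and $\theta\le5\rho/(\rho+\lambda/\sqrt K)\le5\rho/\varepsilon$. Therefore
\[
|\langle\vv-\vv^0,\vu\rangle|\le10\beta\Lambda K\theta\le50\beta\Lambda K\rho/\varepsilon\le\rho/16
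\]
when $c$ is small enough. Substituting both bounds into~\eqref{proj} completes the proof.
\end{proof}

\section{Fast Algorithm with the $\ell_0$ Constraint}

Problem~\eqref{step} is the projection of $\vz+\vv$ onto $\Sigma_K$. On a given support, the distance to the unit ball decreases as the retained energy increases. The solution therefore keeps the $K$ entries of largest magnitude and rescales them if their norm exceeds one. Alg.~\ref{alg} repeats this update.

\begin{algorithm}[H]
\caption{Weighted linear loss with the $\ell_0$ constraint}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\mP$, $\mathbf y$, $\bm\tau$, $\lambda$, $K$, number of iterations $k_{\max}$
\STATE $\vz^0:=0$
\FOR{$k=0,\dots,k_{\max}-1$}
\STATE compute $\theta$ from~\eqref{theta} with $\rho=2^{-k}$
\STATE $d_i:=y_i-q(\phi_i^\top\vz^k-\tau_i)$, truncated to $[-\theta,\theta]$, for $i=1,\dots,M$
\STATE $\vx:=\vz^k+\frac1{2M}\sum_iw(\tau_i)d_i\phi_i$
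\STATE keep the $K$ entries of $\vx$ with the largest magnitudes and set the others to zero
\STATE $\vz^{k+1}:=\vx/\max\{1,\|\vx\|_2\}$
\ENDFOR
\RETURN $\vz^{k_{\max}}$
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:alg}
Under the hypotheses of Theorem~\ref{t:upper} and on its event, $\|\vz^k-\bar\vx\|_2\le2^{-k}$ whenever $2^{1-k}\ge\rho_*$. If $0<\rho_*\le1$, then $\lceil\log_2(1/\rho_*)\rceil$ iterations give error at most $\rho_*$. If $r=\nu=0$, the iterates converge to $\bar\vx$.
\end{corollary}
\begin{proof}
Start from $\|\vz^0-\bar\vx\|_2\le1$ and apply Theorem~\ref{t:upper} with $\rho=1,\frac12,\dots,2^{1-k}$.
\end{proof}

Our main examples are row submatrices of an $N\times N$ matrix $\mF$ with
\begin{equation}\label{bos}
\mF^\top\mF=N\mathbf I,\qquad|F_{ij}|\le\sqrt2.
\end{equation}
Three such matrices are:
\begin{itemize}
\item \textbf{The Walsh--Hadamard matrix}, for $N$ a power of two.
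\item \textbf{The real Fourier matrix.} Its columns are $1$, $\sqrt2\cos kt$ and $\sqrt2\sin kt$ for $0<k<N/2$, and $\cos(Nt/2)$ if $N$ is even, all sampled at $t=2\pi j/N$. Its rows take time samples of a multitone signal.
\item \textbf{Its transpose.} The rows measure real and imaginary parts of Fourier coefficients.
\end{itemize}
For each of them, one iteration uses two fast transforms and costs $\mathcal O(N\log N)$ operations.

Random rows satisfy Assumption~\ref{a:rip}. Let $\delta_{3K}$ be the restricted isometry constant of $\mP/\sqrt M$. If $M\ge CK\ell^4$ rows of $\mF$ are drawn independently and uniformly, then $\delta_{3K}\le1/16$ with probability at least $1-N^{-\log^3N}$~\cite[Theorem 12.31]{book}. To pass to distinct rows, note that $(\delta_{3K}-1/16)_+$ is a convex function of $\sum_i\phi_i\phi_i^\top$ and never exceeds $6K$. Sampling without replacement does not increase the mean of a continuous convex function of the sum~\cite[Section 6]{hoeffding}. By Markov's inequality, a uniformly random set of $M$ distinct rows satisfies Assumption~\ref{a:rip} with probability at least $1-96KN^{-\log^3N}$.

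\section{Lower Bounds for All Offsets and Decoders}

The lower bounds come from the following construction. Half of the $K$ coefficients form a comb that meets about $M/K$ measurements. For a suitable height, only about $\varepsilon M/K$ of their offsets lie within $\varepsilon\sqrt K$ of the comb. The other half of the coefficients move the signal away from these offsets. This is possible when there are fewer than about $K$ of them and the required energy $\varepsilon^3M/K$ is small. These two conditions give the two terms in~\eqref{law}.

\begin{assumption}\label{a:loc}
The matrix $\mP$ consists of $M$ distinct rows of a matrix $\mF$ satisfying~\eqref{bos}. For some $\kappa\ge1$, there are at least $K/\kappa$ disjoint sets of rows of $\mF$, called cells. Each cell $E$ has unit vectors $\vb$ and $\vh$, with a joint support of size at most $K/2$, such that
\[
|(\mF\vb)_i|\ge\sqrt{K/\kappa}\quad(i\in E),\qquad|(\mF\vh)_i|\le\nu\quad(i\notin E).
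\]
\end{assumption}

\begin{lemma}\label{l:loc}
Assumption~\ref{a:loc} holds for every set of distinct rows in each of these cases:
\begin{enumerate}
\item $N$ is a power of two, $\mF$ is any of the three matrices above, $\nu\ge0$, and $\kappa=4$.
\item $N$ is arbitrary, $\mF$ is the real Fourier matrix, $0<\nu\le1$, and $\kappa=120\lceil\log_2(\sqrt K/\nu)\rceil$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Let $L$ be a power of two with $K/4<L\le K/2$. For the Walsh--Hadamard matrix, take as cells the cosets of a subgroup of index $L$. For the real Fourier matrix, take the residue classes modulo $L$. In both cases the vectors that are constant on the cells are spanned by $L$ columns. Define $\vb=\vh$ by $\mF\vb=\sqrt L\,\mathbf 1_E$.

For the transpose, restrict to the $L$ coordinates that are multiples of $N/L$. Each restricted row is either zero or $\pm\sqrt L$ or $\pm\sqrt{2L}$ times one vector of the orthonormal real Fourier basis of $\mathbb{R}^L$. Let $\vb=\vh$ range over this basis, and let $E$ be the support of $\mF\vb$.

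2) Put $s=\lceil\log_2(\sqrt K/\nu)\rceil$ and $L=\lfloor(K-2)/(4s)\rfloor$. If $L=0$, then $K\le\kappa$. In that case use one cell containing all rows, and let $\vb=\vh$ represent the constant function. Otherwise $K\le10sL$, so $K/\kappa\le L/12$. Divide the circle into $L$ equal half-open arcs, whose sample points form the cells, and measure $t$ from the center of an arc.

Write $\mathcal D_m(t)=\sum_{|k|\le m}e^{\mathrm ikt}$. Let $\vb$ and $\vh$ be the normalized coefficient vectors of $\mathcal D_m$ with $m=\lfloor L/3\rfloor$ and of $P=(\mathcal D_L/(2L+1))^s$, respectively. Both polynomials have degree at most $Ls<N/2$, and $2Ls+1\le K/2$. For $|t|\le\pi/L$ and $|k|\le m$ we have $\cos kt\ge1/2$. Hence the normalized $\mathcal D_m$ is at least $\sqrt{2m+1}/2\ge\sqrt{L/12}$ on the arc. For $\pi/L\le|t|\le\pi$ we have $|\mathcal D_L(t)|\le\pi/|t|\le L$, so $|P(t)|\le2^{-s}\le\nu/\sqrt K$. Finally, $P(0)=1$ and the Cauchy--Schwarz inequality show that the coefficient vector of $P$ has norm at least $1/\sqrt K$.
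\end{proof}

\begin{theorem}\label{t:lower}
Let Assumption~\ref{a:loc} hold. Let the offsets be arbitrary real numbers, known to the decoder and independent of the signal.
\begin{enumerate}
\item Suppose that
\begin{equation}\label{lowM}
M\le c\,\kappa^{-3/2}\min\Big\{\frac K{\varepsilon^3},\ \frac{K^2}{\varepsilon\ell}\Big\}.
\end{equation}
Then every decoder has worst-case error greater than $r$ over $\Sigma_K$ and the admissible noise, even for $\beta=0$. A decoder that discards the signs of the saturated observations has worst-case error at least $1/8$.
\item If $\beta\ge32\kappa^{3/2}\varepsilon/K$, then every decoder has worst-case error greater than $r$, for every $M$.
\item If $M\le\kappa^{-3/2}K/(64\varepsilon)$, then for every random choice of rows and offsets and every decoder, some fixed signal in $\Sigma_K$ with admissible noise has error greater than $r$ with probability at least $1/4$.
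\end{enumerate}
\end{theorem}

\begin{proof}
Put $D=2\varepsilon\sqrt K$ and $r'=\min\{1/4,r+\varepsilon\}$. Then $r'>r$ and $\lambda+r'\sqrt K\le D$.

We first record when two signals look the same. Take a cell $E$ and a vector $\vx$, and consider $\vx\pm r'\vh$. Outside $E$, the admissible noise $n_i=\mp r'\phi_i^\top\vh$ makes the two inputs equal. Inside $E$, use zero noise. Since $|\phi_i^\top\vh|\le\sqrt K$, both inputs saturate with the same sign at every sampled row $i\in E$ such that
\begin{equation}\label{far}
|\phi_i^\top\vx-\tau_i|>D.
\end{equation}

Choose the cell uniformly at random, and choose $\alpha$ uniformly in $[-1/4,1/4]$. For each sampled row $i\in E$, let
\[
t_i^0=\alpha\,\phi_i^\top\vb-\tau_i,\qquad t_i^1=t_i^0+\phi_i^\top\vh/4.
\]
Let $I$ be the set of these rows with $\min\{|t_i^0|,|t_i^1|\}\le2D$. Given $E$, each such row belongs to $I$ with probability at most $16D/\sqrt{K/\kappa}=32\varepsilon\sqrt\kappa$. On average, a cell contains at most $\kappa M/K$ sampled rows. Hence
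\begin{equation}\label{count}
\E|I|\le m_0:=32\kappa^{3/2}\varepsilon M/K.
\end{equation}

1) Fix $E$ and $\alpha$ with $|I|\le m_0$. For $i\in I$, choose $\zeta_i\in\{0,5D,10D\}$ such that $|t_i^0+\zeta_i|>2D$ and $|t_i^1+\zeta_i|>2D$. This is possible because each inequality excludes at most one choice. Set $\zeta_i=0$ on all other rows of $\mF$. The sampled rows are distinct, so this defines a vector $\bm\zeta\in\mathbb{R}^N$, and $\|\bm\zeta\|_2^2\le100D^2m_0$.

The vector $\vv=\mF^\top\bm\zeta/N$ satisfies $\mF\vv=\bm\zeta$, $\|\vv\|_2=\|\bm\zeta\|_2/\sqrt N$, and $\|\vv\|_1\le\|\bm\zeta\|_2$. Apply Lemma~\ref{l:maurey} with $A=\|\bm\zeta\|_2$ and $s=\lfloor K/2\rfloor\ge K/3$. It gives a $\lfloor K/2\rfloor$-sparse vector $\vg$ with
\begin{align*}
\|\mF\vg-\bm\zeta\|_\infty^2&\le\frac{12\|\bm\zeta\|_2^2\log(8N)}K\le C\kappa^{3/2}\,\frac{\varepsilon\ell M}{K^2}\,D^2\le D^2,\\
\|\vg\|_2^2&\le\frac{8\|\bm\zeta\|_2^2}K\le C\kappa^{3/2}\,\frac{\varepsilon^3M}K\le\frac14.
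\end{align*}
The last inequality in each line follows from~\eqref{lowM}.

Let $\vx_0=\alpha\vb+\vg$ and $\vx_1=\vx_0+\vh/4$. Both satisfy~\eqref{far} at every sampled row of $E$. The four signals $\vx_0$, $\vx_1$, and $\vx_0\pm r'\vh$ lie in $\Sigma_K$. The last two give identical observations and are $2r'$ apart, so a decoder has error at least $r'>r$ on one of them.

For $\vx_0$ and $\vx_1$, all sampled rows of $E$ are saturated. Outside $E$, adding the noise $-\phi_i^\top\vh/4$ to $\vx_1$ makes the observations equal. The two data sets then differ only in saturated signs, while $\|\vx_0-\vx_1\|_2=1/4$.

2) Fix the same $E$ and $\alpha$. The signals $\alpha\vb\pm r'\vh$ have observations that differ only on $I$. Since $|I|\le m_0\le\beta M$, an admissible corruption makes them identical.

3) Let the signal be $\alpha\vb\pm r'\vh$, with $E$ and $\alpha$ random as above and an independent uniform sign. Condition on the rows and offsets. Now $m_0\le1/2$, so~\eqref{count} shows that $I$ is empty with probability at least $1/2$. In that case both signs give the same observations, and the error exceeds $r$ with conditional probability at least $1/2$. The average failure probability is therefore at least $1/4$, and some fixed signal attains this value.
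\end{proof}

Combining the two directions gives the result announced in the Introduction.

\begin{corollary}\label{cor:law}
Let $N$ be a power of two, and let $\mF$ be the Walsh--Hadamard matrix, the real Fourier matrix, or its transpose. Let $\nu=\beta=0$. Denote by $M_{\mathrm{all}}$ the least number of distinct rows for which some non-adaptive offsets and some decoder give error at most $r$ on all of $\Sigma_K$. Denote by $M_{\mathrm{each}}$ the least number for which a random design does so for each signal with probability greater than $3/4$. Either number is infinite if no such design exists. With $M_*=\min\{K/\varepsilon^3,K^2/\varepsilon\}$,
\[
c\,M_*/\ell\le M_{\mathrm{all}}\le C\ell^4M_*,\qquad cK/\varepsilon\le M_{\mathrm{each}}\le C\ell^4K/\varepsilon.
\]
Each upper bound is asserted when it is at most $N$, and is then attained by Alg.~\ref{alg} (in the limit if $r=0$).
\end{corollary}
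\begin{proof}
For the upper bounds, apply Corollary~\ref{cor:alg} to random distinct rows. For the lower bounds, apply Theorem~\ref{t:lower} with the first case of Lemma~\ref{l:loc}.
\end{proof}

In this setting, $r=0$ shows that exact recovery of all signals takes $K^{5/2}/(\lambda+\lambda^3)$ measurements, up to logarithmic factors. Below the corresponding lower bound, saturation rejection has constant worst-case error. Moreover, as long as $\lambda\le r\sqrt K$, the number $M_*$ has the same order as for one-bit sensing. The worst-case accuracy is then already attainable from signs alone.

The tolerance to corruptions in Theorem~\ref{t:upper} is optimal for these matrices up to a factor $\log(2K)$, by the second part of Theorem~\ref{t:lower}. The lower bounds are also not peculiar to composite dimensions. By the second case of Lemma~\ref{l:loc}, they hold for time sampling at every $N$ if noise of size $N^{-10}$ is allowed, with a further loss of $C\ell^{3/2}$.

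\section{Conclusion}
For distinct Fourier or Walsh--Hadamard rows, non-adaptive offsets, and dimensions that are powers of two, we have determined up to logarithmic factors how many saturated measurements sparse recovery takes. The answer covers both one-bit sensing and exact recovery, and it can exceed the Gaussian requirement by a power of $K$. A weighted linear loss with an $\ell_0$ constraint attains it with two fast transforms per bit of accuracy.

The lower bounds do not cover repeated measurements of one row or adaptively chosen offsets~\cite{baraniuk}, which can emulate a finer converter. The exact logarithmic factors remain open. The results are theoretical, and no numerical experiments are reported.

\begin{thebibliography}{99}
\bibitem{laska} J. N. Laska, P. T. Boufounos, M. A. Davenport, and R. G. Baraniuk, ``Democracy in action: Quantization, saturation, and compressive sensing,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 31, 2011.
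\bibitem{foucart} S. Foucart and T. Needham, ``Sparse recovery from saturated measurements,'' \emph{Inf. Inference}, vol. 6, 2017.
\bibitem{huang} X. Huang, Y. Xia, L. Shi, Y. Huang, M. Yan, J. Hornegger, and A. Maier, ``Mixed one-bit compressive sensing with applications to overexposure correction for CT reconstruction,'' arXiv:1701.00694, 2017.
\bibitem{he} F. He, X. Huang, Y. Liu, and M. Yan, ``Fast signal recovery from saturated measurements by linear loss and nonconvex penalties,'' arXiv:1809.09219, 2018.
\bibitem{plan} Y. Plan and R. Vershynin, ``Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{abdalla} P. Abdalla, D. Freeman, J. P. G. Ramos, and M. A. Taylor, ``On sharp stable recovery from clipped and folded measurements,'' arXiv:2506.20054, 2025.
\bibitem{jacques} L. Jacques, J. N. Laska, P. T. Boufounos, and R. G. Baraniuk, ``Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
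\bibitem{matsumoto} N. Matsumoto and A. Mazumdar, ``Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing,'' \emph{J. ACM}, vol. 71, 2024.
\bibitem{chenyuan} J. Chen and M. Yuan, ``Optimal quantized compressed sensing via projected gradient descent,'' arXiv:2407.04951, 2024.
\bibitem{donoho} D. L. Donoho and P. B. Stark, ``Uncertainty principles and signal recovery,'' \emph{SIAM J. Appl. Math.}, vol. 49, 1989.
\bibitem{knudson} K. Knudson, R. Saab, and R. Ward, ``One-bit compressive sensing with norm estimation,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{dm1} S. Dirksen and S. Mendelson, ``Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing,'' \emph{J. Eur. Math. Soc.}, vol. 23, 2021.
\bibitem{dm2} S. Dirksen and S. Mendelson, ``Robust one-bit compressed sensing with partial circulant matrices,'' \emph{Ann. Appl. Probab.}, vol. 33, 2023.
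\bibitem{xu} C. Xu and L. Jacques, ``Quantized compressive sensing with RIP matrices: The benefit of dithering,'' \emph{Inf. Inference}, vol. 9, 2020.
\bibitem{feuillen} T. Feuillen, M. Davies, L. Vandendorpe, and L. Jacques, ``One bit to rule them all: Binarizing the reconstruction in 1-bit compressive sensing,'' arXiv:2008.07264, 2020.
\bibitem{cmy} J. Chen, A. Mazumdar, and M. Yuan, ``Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals,'' arXiv:2607.06750, 2026.
\bibitem{friedlander} M. P. Friedlander, H. Jeong, Y. Plan, and \"O. Y{\i}lmaz, ``NBIHT: An efficient algorithm for 1-bit compressed sensing with optimal error decay rate,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022.
\bibitem{rv} M. Rudelson and R. Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' \emph{Comm. Pure Appl. Math.}, vol. 61, 2008.
\bibitem{bourgain} J. Bourgain, ``An improved estimate in the restricted isometry problem,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math., vol. 2116, 2014.
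\bibitem{haviv} I. Haviv and O. Regev, ``The restricted isometry property of subsampled Fourier matrices,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms}, 2016.
\bibitem{book} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, 1963.
\bibitem{baraniuk} R. G. Baraniuk, S. Foucart, D. Needell, Y. Plan, and M. Wootters, ``Exponential decay of reconstruction error from binary measurements of sparse signals,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\end{thebibliography}
\end{document}
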